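# Reasoning with Cycles and Concept Modifiers in Fuzzy Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy Description Logics (DLs) represent structured knowledge about imprecise concepts. Two features often asked of them are concept modifiers, such as *very* or a numerical weight, and terminologies with cycles.

We determine when the two can be combined in fuzzy $\mathcal{ALC}$ with Zadeh's connectives, rational degrees and descriptive semantics. Fix finitely many continuous, piecewise algebraic modifiers whose breakpoints have rational coordinates. Satisfiability and entailment are decidable if and only if every rational degree has a finite orbit under negation and the inverse branches of the modifiers. When this holds, and truth constants are allowed, subsumption is decidable if and only if these orbits have bounded size.

In particular, *very* alone makes entailment undecidable. For a single rational weight $\lambda\in(0,1)$, entailment is EXPTIME-complete if $1/\lambda$ is an integer and undecidable if $\lambda>1/2$. For $\lambda<1/2$ it is decidable exactly when every rational sum of distinct powers of $\lambda$ has an eventually periodic set of exponents. Subsumption is undecidable for all these weights.

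## 1. Introduction

Straccia (2001) showed that $\mathcal{ALC}$ can be made fuzzy at no computational cost. His algorithms for entailment, subsumption and best truth-value bounds rest on one fact: propagating a bound $n$ through a concept produces only the bounds $n$ and $1-n$. His conclusions discuss two features that the logic lacks. One is concept modifiers (Yen, 1991; Tresp & Molitor, 1998). The other is cyclic terminologies, which he lists as an open point.

The two features meet naturally in information retrieval. For instance,

$$\mathsf{Relevant}:\approx \exists\mathsf{About}.\mathsf{Sport}\ \sqcup\ \lambda(\exists\mathsf{LinksTo}.\mathsf{Relevant})$$

says that relevance is inherited along links, damped by a weight $\lambda$. A bound now changes each time it goes round the cycle, so constraint propagation need not stop.

We show that this obstacle is the exact boundary of decidability for the modifiers of Section 3. Call the set of bounds that can be generated from a degree its *orbit*.

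- If a single rational degree has an infinite orbit, then satisfiability and entailment are undecidable.
- If all rational degrees have finite orbits, then both are decidable.
- In the latter case, with truth constants in the language, subsumption is decidable exactly when the sizes of these orbits are bounded.

The boundary is arithmetical. For the logic with one weight $\lambda$, it runs as follows.

| $\lambda$ | Entailment | Subsumption |
|---|---|---|
| 0.1, 0.2, 0.5 | EXPTIME-complete | undecidable |
| 0.3, 0.4 | decidable iff the irrationality statement of Corollary 3 holds | undecidable |
| 0.6, 0.7, 0.8, 0.9 | undecidable | undecidable |

Two familiar reductions thus break down. Subsumption no longer reduces to entailment. General specialisations $C\prec D$ no longer reduce to cyclic ones, as they do in classical $\mathcal{ALC}$, since with them even the weight $0.5$ makes entailment undecidable (Section 7).

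Section 2 recalls fuzzy $\mathcal{ALC}$. Section 3 adds modifiers and states the classification, and Section 4 collects some properties. Section 5 gives the algorithms and Section 6 the undecidability proofs. Section 7 treats hedges and weights. Section 8 discusses related work and open points.

## 2. A Quick Look at Fuzzy $\mathcal{ALC}$

### 2.1 Concept and Interpretation

Concepts are built from concept names $A$, roles $R$ and rational *truth constants* $c\in[0,1]$:

$$C,D\ \longrightarrow\ c\mid A\mid \neg C\mid C\sqcap D\mid C\sqcup D\mid \exists R.C\mid\forall R.C .$$

We write $\top$ and $\bot$ for $1$ and $0$. The other constants are absent from Straccia's language. Our algorithms allow them, and only the negative half of Theorem 2 needs them.

An interpretation $\mathcal I$ gives degrees in $[0,1]$ to concept names and roles, and maps different individuals to different elements. The connectives $\sqcap,\sqcup,\neg$ denote $\min$, $\max$ and $1-x$, and

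$$(\exists R.C)^{\mathcal I}(d)=\sup_e\min\{R^{\mathcal I}(d,e),C^{\mathcal I}(e)\}.$$

We treat $\forall R.C$ and $C\sqcup D$ as abbreviations of $\neg\exists R.\neg C$ and $\neg(\neg C\sqcap\neg D)$. We often omit the superscript $\mathcal I$.

### 2.2 Knowledge Base, Entailment and Subsumption

A *fuzzy assertion* is $\langle\alpha\ge n\rangle$ or $\langle\alpha\le n\rangle$, where $\alpha$ is $a{:}C$ or $(a,b){:}R$ and $n\in[0,1]$ is a rational written in binary. A *specialisation* $A\prec C$ requires $A(d)\le C(d)$ for all $d$. A *definition* $A:\approx C$ requires equality.

A *terminology* is a finite set of such axioms in which no name occurs twice on a left hand side. When we list several specialisations of one name, we mean the single axiom with the conjunction of their right hand sides. **Cycles are allowed**, and every interpretation satisfying the axioms counts as a model. This is the *descriptive semantics* (Nebel, 1991).

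A *knowledge base* (KB) $\Sigma$ consists of a terminology $\Sigma_T$ and finitely many fuzzy assertions. It *entails* $\psi$, written $\Sigma\models\psi$, if all its models satisfy $\psi$. The concept $D$ *subsumes* $C$, written $C\preceq_{\Sigma_T}D$, if $C(d)\le D(d)$ for all elements $d$ of all models of $\Sigma_T$. Finally, $glb(\Sigma,\alpha)=\sup\{n:\Sigma\models\langle\alpha\ge n\rangle\}$.

## 3. A Fuzzy DL with Modifiers

### 3.1 Modifier

A *modifier* is a continuous function $m:[0,1]\to[0,1]$ with two properties.

1. It is semialgebraic, i.e. definable without parameters in the ordered field of reals.
2. There are rational *breakpoints* $0=a_0<\dots<a_r=1$, with rational values $m(a_i)$, such that on each $(a_i,a_{i+1})$ the function is analytic and either constant or strictly monotone.

Examples are Zadeh's (1972) hedges *very* ($x^2$) and *more or less* ($\sqrt x$), and all continuous piecewise linear functions with rational coefficients.

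Fix a finite set $\mathcal M$ of modifiers, which always contains the negation $1-x$. The logic $\mathcal{ALC}(\mathcal M)$ has the additional concepts $m(C)$ for $m\in\mathcal M$, with $m(C)(d)=m(C(d))$. Let $B$ be the finite set of all breakpoints $a_i$ and values $m(a_i)$ of the modifiers in $\mathcal M$.

### 3.2 Branch and Orbit

If $m$ is strictly monotone on a piece $[a_i,a_{i+1}]$, the inverse of this restriction is called a *branch*. The *orbit* $O(t)$ is the least set that contains $t$ and is closed under the branches, wherever they are defined.

We say that $\mathcal M$ has *finite orbits* if $O(t)$ is finite for every rational $t\in[0,1]$. It has *bounded orbits* if one integer bounds the sizes of all these sets.

**Example 1** For the weight $m(x)=x/2$, the branches are $t\mapsto 2t$ on $[0,1/2]$ and $t\mapsto1-t$. Neither increases denominators, so the orbits are finite. They are not bounded, since $O(2^{-n})$ has more than $n$ elements. For *very*, $O(1/2)$ contains all iterated square roots of $1/2$ and is infinite. □

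### 3.3 The Classification

**Theorem 1** *If $\mathcal M$ has finite orbits, then satisfiability and entailment in $\mathcal{ALC}(\mathcal M)$ are decidable, and every satisfiable KB has a finite model. Otherwise both problems are undecidable, already for KBs that consist of specialisations and lower bounds on one individual and have no truth constants besides $\top,\bot$.* ⊣

**Theorem 2** *Let $\mathcal M$ have finite orbits. Subsumption in $\mathcal{ALC}(\mathcal M)$, with rational truth constants, is decidable iff $\mathcal M$ has bounded orbits.* ⊣

Theorem 1 also settles whether best truth-value bounds can be approximated. With finite orbits, bisection computes $glb(\Sigma,\alpha)$ to any precision. Otherwise no algorithm computes it with error below $1/2$, since $glb(\Sigma,a{:}\bot)$ is $0$ for satisfiable $\Sigma$ and $1$ for unsatisfiable $\Sigma$.

## 4. Some Properties

Let $\mathcal C$ be the set of subconcepts of the KB and query at hand.

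### 4.1 Witnessed Models

A model is *witnessed* if the supremum defining $(\exists R.C)(d)$ is attained for all $d$ and all $\exists R.C\in\mathcal C$.

**Lemma 1** *For every model of $\Sigma$ there is a witnessed model in which the individuals have the same role degrees among themselves and the same degrees in the concepts of $\mathcal C$.* ⊣

*Proof:* Let $V\subseteq[0,1]^{\mathcal C}$ be the closure of the set of vectors $(C(d))_{C\in\mathcal C}$. By continuity, every $v\in V$ respects the constants, the modifiers, $\sqcap$ and the terminology.

Let $v$ be the limit of the vectors of $d_1,d_2,\dots$, and let $\exists R.C\in\mathcal C$. Choose $e_k$ attaining $(\exists R.C)(d_k)$ up to $1/k$. Along a subsequence, $R(d_k,e_k)$ converges to some $r$, and the vector of $e_k$ converges to some $v'\in V$. Then $\min\{r,v'(C')\}\le v(\exists R.C')$ for all $\exists R.C'\in\mathcal C$, with equality for $C'=C$.

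Start from the individuals, with their vectors and role degrees. Give each element, for each $\exists R.C$, a new successor with such $r$ and $v'$, and repeat. All other role degrees are $0$. By induction on concepts, every element has the degrees listed in its vector. □

### 4.2 Cells

Here and throughout Section 5, $\mathcal M$ has finite orbits.

**Lemma 2** *If a composition $H$ of strictly monotone pieces of modifiers maps an open interval increasingly onto itself, then $H$ is the identity there.* ⊣

*Proof:* Otherwise $H(t)\ne t$ for some rational $t$ in the interval. The points $H^{-n}(t)$ are then distinct members of $O(t)$. □

Let $\Lambda$ be the union of the orbits of the points of $B$ and of all numbers in the KB and the query. It is finite, and it can be computed by exact arithmetic on algebraic numbers. The *cells* are the points of $\Lambda$ and the open intervals between consecutive points. They are linearly ordered.

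Each modifier $m$ maps each cell $X$ into a single cell $\hat m(X)$. This is clear if $m$ is constant on $X$. Otherwise $m(X)$ is an interval, and it contains no point of $\Lambda$ because $\Lambda$ is closed under branches. By continuity, $m$ also maps the closure of $X$ into the closure of $\hat m(X)$.

Reasoning with cells alone does not decide entailment.

**Example 2** Let $m(x)=x/2$ and $\Lambda=\{0,\frac12,1\}$. The definition $A:\approx m(A)$ entails $\langle a{:}A\le0\rangle$. Yet $\hat m$ maps the cell $(0,\frac12)$ to itself, so this cell looks like a possible value of $A$. □

## 5. Decision Algorithms

### 5.1 A Decision Procedure for the Entailment Problem

Replace each $A\prec C$ by $A:\approx C\sqcap A^*$ with $A^*$ new. Using negation, we may assume that the query $\psi$ is a role assertion or has the form $\langle a{:}C_0\le n\rangle$. Unsatisfiability is the case $\langle a{:}\top\le0\rangle$.

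An *abstract countermodel* is an interpretation with cells in place of degrees, evaluated with $\min$, $\max$ and the maps $\hat m$, that satisfies $\Sigma$ and violates $\psi$. In addition, at each element it *marks* a conjunct attaining the minimum for each conjunction in $\mathcal C$, and a successor attaining the maximum for each $\exists R.C\in\mathcal C$.

A *claim* is a triple $(d,C,s)$ such that the cell $X$ of $C\in\mathcal C$ at $d$ is open and $s$ is an endpoint of $X$. Intuitively, it says that the degree stays away from $s$. Claims *depend* on other claims as follows, where $X$ is always the cell of the claim on the left.

1. $(d,A,s)\to(d,C,s)$ if $A:\approx C$ is an axiom.
2. $(d,m(C),s)\to(d,C,s')$ if the cell $X'$ of $C$ at $d$ is open, $m$ is strictly monotone on it, and $m(s')=s$. This step is *lossy* if $m(X')\neq X$.
3. $(d,C_1\sqcap C_2,s)\to(d,C_i,s)$ if $C_i$ has cell $X$ at $d$, and $s$ is the lower endpoint or $C_i$ is marked.
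4. $(d,\exists R.C,s)\to(e,C,s)$ if $C$ has cell $X$ at $e$ and one of the following holds: $s$ is the lower endpoint and $e$ is marked; or $s$ is the upper endpoint and the cell of $R(d,e)$ lies above $X$.

If $\psi$ is a concept assertion and the cell of $C_0$ at $a$ is open, the *root claim* is $(a,C_0,s)$ with $s$ the lower endpoint. Otherwise there is no root claim. A *thread* is a path of dependencies from the root claim. An abstract countermodel is *good* if no thread has infinitely many lossy steps.

**Lemma 3** *If $\Sigma\not\models\psi$, there is a good abstract countermodel.* ⊣

*Proof:* Take a witnessed countermodel. Replace degrees by their cells, and mark conjuncts and successors that attain the actual minima and maxima.

Consider an infinite thread $(d_k,C_k,s_k)_{k\ge0}$. Choose a rational $t_0$ strictly between $s_0$ and the actual degree $C_0(d_0)$. We define $t_k\in O(t_0)$ strictly between $s_k$ and $C_k(d_k)$. In steps 1, 3 and 4 the actual degree does not move closer to the endpoint, so we put $t_{k+1}=t_k$. In step 2, $t_k$ lies between $m(s_{k+1})$ and $m(C_{k+1}(d_{k+1}))$, so we let $t_{k+1}$ be its preimage in $X'$.

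Suppose the thread has infinitely many lossy steps. Since $O(t_0)$ is finite, there are $i<j$ with $(s_i,t_i)=(s_j,t_j)$ and a lossy step in between. The modifiers on this segment compose to an injective analytic map $H$ from the cell $X$ of $t_i$ into itself. All factors are injective and one is not onto, so $H$ is not onto.

On the other hand, $H$ fixes $t_i$, and its continuous extension fixes $s_i$. By Lemma 2 it is the identity between these two points. Being analytic, it is the identity on $X$, a contradiction. □

**Lemma 4** *If there is a finite good abstract countermodel, then $\Sigma$ has a finite model violating $\psi$.* ⊣

*Proof:* Consider only the claims reachable from the root claim. By goodness, no lossy step lies on a cycle among them. Let $\varepsilon>0$ be less than half the distance between any two points of $\Lambda\cup\{m(s):m\in\mathcal M,\ s\in\Lambda\}$.

*Margins.* For each claim $\kappa$, with endpoint $s$, we choose a point $t_\kappa$ in its cell such that

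- (a) $|t_\kappa-s|<\varepsilon$;
- (b) if $\kappa\to\kappa'$, then $|t_\kappa-s|\le|\mu(t_{\kappa'})-s|$, where $\mu$ is $m$ in step 2 and the identity otherwise.

Treat the strongly connected components in reverse topological order. Inside a component, every $\mu$ is a bijection between cells that matches the endpoints of the claims. Every cycle thus gives an increasing bijection of a cell, which is the identity by Lemma 2. So a choice of $t_\kappa$ at one claim extends to the whole component with equality in (b). As this choice tends to its endpoint, so do all the others. A close enough choice therefore satisfies (a), and also (b) for the steps leaving the component.

*Intervals.* Let $I(d,C)$ be the closure of the cell of $C$ at $d$, with the endpoint $s$ moved to $t_\kappa$ for each reachable claim $\kappa=(d,C,s)$. By (a), it contains the midpoint of the cell. Give every role degree and every undefined name the midpoint of its cell, where a point is its own midpoint.

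Suppose every defined name $A$ is given a value in $I(d,A)$ at each $d$. We show by induction that $C(d)\in I(d,C)$ for all $C\in\mathcal C$. Names and constants are immediate. In the other cases $C(d)$ lies in the closure of its cell $X$, by Section 4.2 and the monotonicity of $\min$ and $\max$. It remains to check the margin of a claim $\kappa$ with endpoint $s$.

**Case** $m(C)$: If $\kappa$ has a dependency, use (b) and monotonicity. Otherwise the image of the closed cell of $C$ is a point or subinterval of $\overline X$, whose ends belong to $m(\Lambda)$ and differ from $s$. It is then farther than $\varepsilon$ from $s$.

**Case** $C_1\sqcap C_2$: If $s$ is the lower endpoint, each conjunct has a higher cell or is at least $t_\kappa$ by (b). If $s$ is the upper endpoint, the marked conjunct is at most $t_\kappa$ by (b).

**Case** $\exists R.C$: Let $s$ be the lower endpoint and $e$ the marked successor. Then $R(d,e)$ is at least the midpoint of $X$, and $C(e)$ has a higher cell or is at least $t_\kappa$ by (b). Now let $s$ be the upper endpoint and $e$ arbitrary. If the cell of $R(d,e)$ is at most $X$, then $R(d,e)\le t_\kappa$. Otherwise $C(e)$ has a lower cell or is at most $t_\kappa$ by (b).

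*Fixed point.* For a definition $A:\approx C$, (b) gives $I(d,C)\subseteq I(d,A)$. Hence evaluating the right hand sides of the definitions maps the compact box $\prod_{d,A}I(d,A)$, with $A$ ranging over the defined names, continuously into itself. By Brouwer's theorem this map has a fixed point, which is a model of the terminology.

The assertions of $\Sigma$ hold, because they are non-strict and each degree lies in the closure of its cell. The query fails. For a role or a point cell this is immediate, and otherwise the root claim $\kappa$ gives $C_0(a)\ge t_\kappa>s\ge n$. □

We use two standard facts. A nondeterministic Büchi automaton with $k$ states has an equivalent deterministic parity automaton with $2^{O(k\log k)}$ states and $O(k)$ priorities (Piterman, 2007). A parity game with $N$ positions and $p$ priorities can be solved in time $N^{O(p)}$, and its winner has a positional strategy (Zielonka, 1998).

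**Proposition 1** *If $\mathcal M$ has finite orbits, entailment is decidable and every non-entailment has a finite countermodel. Once $\Lambda$ and the action of the branches on it are tabulated, the time is $|\Lambda|^{\mathrm{poly}(\ell)}$ for input length $\ell$.* ⊣

*Proof:* We may assume that $\mathcal C$ contains an existential concept. A *type* $\tau$ assigns cells to the concepts of $\mathcal C$ and marks conjuncts, respecting the constants, the modifiers, $\sqcap$ and the definitions. A cell $r$ and a type $\tau'$ are *$R$-compatible* with $\tau$ if $\min\{r,\tau'(C)\}\le\tau(\exists R.C)$ for all $\exists R.C\in\mathcal C$.

Consider the following game. Builder first chooses types for the individuals and compatible cells for the roles between them, satisfying the assertions and violating $\psi$. Spoiler selects an individual as the current element. In each later round, Spoiler selects some $\exists R.C\in\mathcal C$, and Builder answers with an $R$-compatible pair $(r,\tau')$ attaining its cell. This creates the marked successor for $\exists R.C$, which becomes the current element. Builder wins if she can always move and no thread in the resulting structure has infinitely many lossy steps.

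The plays with an offending thread are recognised by a Büchi automaton with $O(\ell)$ states. It guesses the thread, and stores the concept and the side (lower or upper) with which the thread enters the current element. One further bit records whether a lossy step occurred since the previous entry, and this bit signals acceptance. The automaton moves to an accepting sink if the thread reaches a lossy cycle within one element or among the individuals. After determinisation we obtain a parity game, which can be solved within the stated time.

If $\Sigma\not\models\psi$, Builder wins by following the structure given by Lemma 3.

Conversely, fix a positional winning strategy for Builder. Take as elements the individuals and the positions reachable after her answers, each recording the last round and the automaton state. Her answers give the role edges, and all other role degrees are $0$. This is a finite abstract countermodel. Each of its threads lifts to a play that follows the strategy, so it is good, and Lemma 4 applies. □

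This proves the positive half of Theorem 1.

### 5.2 A Decision Procedure for the Subsumption Problem

**Proposition 2** *If $\mathcal M$ has bounded orbits, subsumption is decidable.* ⊣

*Proof:* For rational $t$, consider the test
$$\Sigma_T\cup\{\langle a{:}C\ge t\rangle\}\models\langle a{:}D\ge t\rangle .$$
If $C\preceq_{\Sigma_T}D$, all tests succeed. Otherwise the test fails for all rational $t$ in some open interval.

Let $N$ bound the orbits, and let $\Lambda_0$ be the set $\Lambda$ belonging to $\Sigma_T$, $C$ and $D$. The test at $t$ uses $\Lambda_0\cup O(t)$. Its game depends only on the order of this set, on the positions of $t$ and $\Lambda_0$ in it, and on the action of the branches, since these data determine the maps $\hat m$ and all dependencies.

These data are in turn determined by which compositions of at most $N$ branches are defined at $t$, and by how their values compare with each other and with $\Lambda_0$. This is a finite list of semialgebraic conditions on $t$. So we can compute a partition of $[0,1]$ into finitely many points and open intervals on which the conditions are constant. It suffices to test one rational in each open interval. □

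## 6. Undecidability

A bound on a concept can be copied, passed through a branch and compared with another bound. We first turn these operations into a programming language, and then show that every infinite orbit lets such programs count.

### 6.1 Programs

A *program* has registers $x_1,\dots,x_k$ with values in $[0,1]$, and finitely many predicates $Q$, each with one rule $Q\Leftarrow\varphi_Q$. The body $\varphi_Q$ is a positive Boolean combination of

- *tests* $u<v$, between two registers or between a register and a rational constant;
- *steps* $\langle\rho\rangle Q'$, where $\rho$ is an assignment $x_i:=x_j$, or $x_i:=g(x_j)$ for a branch $g$.

A copy is always *applicable*. The assignment $x_i:=g(x_j)$ is applicable when $x_j$ lies in the **interior** of the domain of $g$.

A *fact* is a pair $(Q,\bar x)$. Relative to a set $S$ of facts, the step $\langle\rho\rangle Q'$ is true at $\bar x$ if $\rho$ is applicable and $(Q',\rho(\bar x))\in S$. The *derivable* facts form the least set closed under the rules, and each has a finite derivation tree. A set $S$ is *supported* if, relative to $S$, the body $\varphi_Q$ is true at $\bar x$ for all $(Q,\bar x)\in S$. The *start fact at $t$* is $(Q_0,(t,\dots,t))$, for a distinguished predicate $Q_0$.

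We represent $x_i$ by two concept names $L_i$ and $U_i$. An element $d$ *carries* $\bar x$ if $L_i(d)\ge x_i$ and $U_i(d)\ge1-x_i$ for all $i$. It carries $\bar x$ *strictly* if all these inequalities are strict.

Let $\Theta$ be the following terminology. Each assignment $\rho$ to $x_i$ has a role $R_\rho$, with $L_l\prec\forall R_\rho.L_l$ and $U_l\prec\forall R_\rho.U_l$ for $l\ne i$. If $\rho$ applies the inverse of $m$ on $[a,a']$, put $M(C)=m((C\sqcup a)\sqcap a')$. If $\rho$ is a copy, put $M(C)=C$. We add

$$\begin{array}{lll}
L_j\prec\forall R_\rho.M(L_i), & U_j\prec\forall R_\rho.\neg M(\neg U_i) & \text{for a copy or an increasing piece,}\\
L_j\prec\forall R_\rho.M(\neg U_i), & U_j\prec\forall R_\rho.\neg M(L_i) & \text{for a decreasing piece.}
\end{array}$$

Each comparison $u\le v$ used below has a role $T_{uv}$, and we write $[u\le v]$ for $\exists T_{uv}.\top$. Let $P$ be the constant among $u,v$ if there is one, and a new name otherwise. We add $L_i\prec\forall T_{uv}.P$ if $u$ is $x_i$, and $U_j\prec\forall T_{uv}.\neg P$ if $v$ is $x_j$.

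Put $\theta(\bar x)=\max_i\max\{x_i,1-x_i\}$, which is at least $\frac12$.

**Lemma 5** *The following hold in every model of $\Theta$.*

1. *Let $d$ carry $\bar x$. If $R_\rho(d,e)=1$ and $\rho$ is applicable, then $e$ carries $\rho(\bar x)$. If $T_{uv}(d,e)=1$, then $u\le v$.*
2. *Let $d$ carry $\bar x$ strictly. If $R_\rho(d,e)>\theta(\bar x)$, then $\rho$ is applicable and $e$ carries $\rho(\bar x)$ strictly. If $T_{uv}(d,e)>\theta(\bar x)$, then $u<v$.* ⊣

*Proof:* In both cases the edge is strong enough for each bound on a concept $\forall R.E$ at $d$ to pass to $E$ at $e$. This settles copies and unchanged registers.

For an increasing piece we get $M(\neg U_i)(e)\le x_j\le M(L_i)(e)$. Since $x_j$ is interior to the range of $M$, this gives $1-U_i(e)\le g(x_j)\le L_i(e)$. In case 2 the inequalities are strict, which itself forces $x_j$ to be interior. Decreasing pieces are symmetric.

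For a comparison we get $u\le P(e)\le v$. In case 2 at least one of these inequalities is strict. □

**Lemma 6** *From a program and a rational $t$ one can compute a KB, of the restricted form in Theorem 1, that is unsatisfiable iff the start fact at $t$ is derivable.* ⊣

*Proof:* We translate a body $\varphi$ into a concept $\varphi^\flat$ saying that $\varphi$ fails. Replace $\wedge$, $\vee$, true and false by $\sqcup,\sqcap,\bot,\top$, and replace $u<v$ by $[v\le u]$. A copy step $\langle\rho\rangle Q$ becomes $\exists R_\rho.A_Q$. A step that applies a branch with domain $[c,c']$ to $x_j$ becomes
$$[x_j\le c]\sqcup[c'\le x_j]\sqcup\exists R_\rho.A_Q.$$
The KB consists of $\Theta$, the axioms $A_Q\prec\varphi_Q^\flat$, and the assertions $\langle a{:}A_{Q_0}\ge1\rangle$, $\langle a{:}L_i\ge t\rangle$ and $\langle a{:}U_i\ge1-t\rangle$.

⇐ .) Consider a witnessed model. By Lemma 5(1) and induction on derivations, if $(Q,\bar x)$ is derivable, then $\varphi^\flat_Q(d)<1$, and so $A_Q(d)<1$, for every $d$ carrying $\bar x$. For the start fact this contradicts the assertions.

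⇒ .) Suppose the start fact is not derivable. Take all tuples $\bar x$ as elements, with $a=(t,\dots,t)$, $L_i=x_i$ and $U_i=1-x_i$. Let $A_Q(\bar x)=1$ if $(Q,\bar x)$ is not derivable. Let $R_\rho(\bar x,\rho(\bar x))=1$ whenever $\rho$ is applicable. For each comparison $u\le v$ true at $\bar x$, add a new $T_{uv}$-successor of degree $1$ at which $u\le P\le v$. All other degrees are $0$. This is a model.

It remains to remove the truth constants. Replace each $c\notin\{0,1\}$ by a new name $K_c$, and add
$$X_c\prec K_c,\quad X_c\prec\forall R.X_c,\quad Y_c\prec\neg K_c,\quad Y_c\prec\forall R.Y_c$$
for all roles $R$, together with $\langle a{:}X_c\ge c\rangle$ and $\langle a{:}Y_c\ge1-c\rangle$. Then $K_c=c$ at every element reached from $a$ by edges of degree $1$, and the first argument needs only these elements. In the second argument put $K_c=X_c=c$ and $Y_c=1-c$ everywhere. □

**Lemma 7** *From a program one can compute $\Sigma_T$, $C$ and $D$ such that:*

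1. *if the start fact is derivable at some $t\in(0,1)$, then $C\not\preceq_{\Sigma_T}D$;*
2. *if $C\not\preceq_{\Sigma_T}D$, then the start fact at some rational $t$ lies in a supported set.* ⊣

*Proof:* This time we translate bodies directly. Obtain $\varphi^\sharp$ by replacing $\wedge$, $\vee$, true and false by $\sqcap,\sqcup,\top,\bot$, each test $u<v$ by $[u\le v]$, and each step $\langle\rho\rangle Q$ by $\exists R_\rho.A_Q$. With $G$ a new name, let $\Sigma_T$ extend $\Theta$ by
$$L_i\prec G,\qquad U_i\prec G,\qquad G\prec\neg A_Q\sqcup\varphi_Q^\sharp$$
for all $i$ and $Q$. Put
$$C=A_{Q_0}\sqcap L_1\sqcap\dots\sqcap L_k,\qquad D=\neg(A_{Q_0}\sqcap U_1\sqcap\dots\sqcap U_k).$$

(1) Take a finite derivation tree. Each register at each node holds a value $h(t)$, where $h$ is a composition of branches. Choose $J=[t-\eta,t+\eta]\subseteq(0,1)$ so small that all these $h$ are defined on $J$ and every test used holds between the whole intervals $h(J)$.

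Use the nodes as elements and the steps as edges of degree $1$. At a node with predicate $Q$ put $A_Q=G=1$. If $x_i$ holds $h(t)$ there, put $L_i=\max h(J)$ and $U_i=1-\min h(J)$. For each test used, add a successor of degree $1$ at which $P$ lies between the two sides. All other degrees are $0$. This is a model of $\Sigma_T$, and at the root $C=t+\eta>t-\eta=D$.

(2) Let $D(d)<t<C(d)$ in some model, with $t$ rational. Let $S$ contain $(Q,\bar x)$ whenever some element carries $\bar x$ strictly and has $A_Q>\frac12$. The element $d$ shows that the start fact at $t$ is in $S$.

At an element that puts $(Q,\bar x)$ into $S$, we have $G>\theta(\bar x)\ge\frac12>\neg A_Q$. Hence $\varphi_Q^\sharp>\theta(\bar x)$ there. By Lemma 5(2), $\varphi_Q$ is true at $\bar x$ relative to $S$. □

From now on we nest steps and give parameters to predicates. Since a call never returns, both need only auxiliary predicates, copies and finitely many extra registers.

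We reduce from the halting problem for deterministic two-counter machines started with empty counters (Minsky, 1967). An instruction increments a counter, or branches on whether a counter is zero and decrements it if not, or halts.

### 6.2 Counting along a Monotone Orbit

A *word* is a composition of branches, each restricted to the interior of its domain. It is strictly monotone, and its domain is an interval. Fix an increasing word $w$, and let $\lhd$ be one of $<$ and $>$. A point $t$ is *$N$-long* if $w^N(t)$ is defined and
$$t\lhd w(t)\lhd\dots\lhd w^N(t).$$
It is *$\infty$-long* if it is $N$-long for all $N$. Since $w$ is increasing, the first inequality implies the others.

**Lemma 8** *From a machine one can compute a program with the following properties.*

1. *If the start fact at $t$ is derivable, the machine halts.*
2. *If the start fact at $t$ lies in a supported set, the machine halts or $t$ is $\infty$-long.*
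3. *If the machine halts, then for some $N$ the start fact is derivable at every $N$-long point.* ⊣

*Proof:* The program first tests $t\lhd w(t)$, and then follows the machine with one predicate per instruction. A counter is a pair of registers $p=w^i(t)$ and $p'=w^j(t)$ with $i\le j$, and its value is $j-i$.

An increment is $p':=w(p')$. The zero test is $p'\lhd w(p)$. The non-zero test is $p\lhd p'$, followed by the decrement $p:=w(p)$. Each of these instructions also applies $w$ to a clock register. The body of the halting instruction is true.

The tests are correct whenever their terms are defined, so the program can only follow the actual run. A derivation is finite, which gives (1). An infinite run applies $w$ to the clock infinitely often, which gives (2). A run of $n$ steps uses only $t,\dots,w^{n+1}(t)$, which gives (3). □

### 6.3 Counting in an Arbitrary Infinite Orbit

An infinite orbit need not contain an $\infty$-long point. It may jump about irregularly, as it does for the weight $2/3$. In that case we count with intervals.

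Let $J\subseteq[0,1]$ be a closed interval, possibly a single point. If $J$ misses $B$, it lies in one component of $[0,1]\setminus B$, and each branch is defined on all of this component or on none of it. A *move* then takes $J$ to $g(J)$, for a branch $g$ defined there.

The *rank* $\mathrm{rk}(J)$ is the least number of moves leading to an interval that meets $B$, and $\infty$ if there is none. Thus $\mathrm{rk}(J)=0$ if $J$ meets $B$, and otherwise
$$\mathrm{rk}(J)=1+\min_g\mathrm{rk}(g(J)).\tag{1}$$

Let $B_n$ be the set of points of rank at most $n$. It is finite, since the branches are injective and finite in number. By induction on $n$, $\mathrm{rk}(J)\le n$ iff $J$ meets $B_n$. So the rank of $J$ is the least rank of its points.

Call $J$ *clean* if its rank is finite and is attained at an interior point. A clean interval of rank $0$ has a point of $B$ strictly between its ends. A clean interval of rank $n+1$ has a move to a clean interval of rank $n$.

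A point is *reachable* from $t$ if it is $w(t)$ for some possibly empty word $w$.

**Lemma 9** *Suppose some rational has an infinite orbit. Then there is a rational $t$ for which one of the following holds.*

1. *Some point reachable from $t$ is $\infty$-long, for some increasing word and some $\lhd$.*
2. *For every $n$ there is a clean interval of rank $n$ whose ends are reachable from $t$.* ⊣

*Proof:* By König's lemma there is an infinite path of distinct points $y_0,y_1,\dots$ with $y_0$ rational and $y_{k+1}=g_k(y_k)$ for branches $g_k$. If the path visits $B$, restart it at its last visit. Then $t=y_0$ is still rational. Each $y_k$ is now interior to the domain of $g_k$, since a branch maps the ends of its domain into $B$. So all $y_k$ are reachable from $t$. Assume that alternative 1 fails.

*Step 1: every neighbourhood of an accumulation point of the path contains a point of finite rank.*

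Among any three points of the path, there are two, $y_i$ and $y_j$ with $i<j$, that are joined by an increasing word $w$. It suffices to show that the interval $J$ between them has finite rank.

Suppose its rank is infinite. An interval of infinite rank misses $B$, and its moves lead to intervals of infinite rank. So a word defined at one of its points is defined on all of it. Hence $w$ is defined on $J$. The interval $w(J)$ has infinite rank and shares the point $y_j$ with $J$, so $w$ is defined on $w(J)$ too. Continuing, all $w^n(y_i)$ are defined. Since $w(y_i)\ne y_i$, the point $y_i$ is $\infty$-long, a contradiction.

*Step 2: the path has infinitely many accumulation points.*

Suppose they form a finite set, and let $z_k$ be one nearest to $y_k$. Then $|y_k-z_k|\to0$. For large $k$ we have $y_k\neq z_k$, and no point of $B$ lies strictly between the two. So $g_k$ is defined on the closed interval between them.

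By uniform continuity of the branches, $|g_k(z_k)-z_{k+1}|\to0$. This quantity takes only finitely many values, so it is eventually $0$. Thus, for large $k$, the branch $g_k$ maps the interval between $z_k$ and $y_k$ onto the interval between $z_{k+1}$ and $y_{k+1}$.

Choose large $i<j$ such that $z_i=z_j$ and $y_j$ lies strictly between $z_i$ and $y_i$. The word from $y_i$ to $y_j$ is increasing, and it maps the interval from $z_i$ (excluded) to $y_i$ into itself. So $y_i$ is $\infty$-long, again a contradiction.

*Step 3: alternative 2 holds.*

Fix $n$. By Step 2, some component of $[0,1]\setminus B_n$ contains three accumulation points $z_1<z_2<z_3$. Take disjoint open intervals around them inside this component. By Step 1, the middle interval contains a point of some finite rank $r$. The outer intervals each contain infinitely many points of the path, so they contain such points $y$ and $y'$ outside the finite set $B_r$.

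The rank of $[y,y']$ is greater than $n$ and at most $r$, and it is attained at neither end. So $[y,y']$ is clean. Suitable moves lower its rank to $n$ and keep its ends reachable. □

**Proposition 3** *If some rational has an infinite orbit, satisfiability is undecidable for KBs of the restricted form in Theorem 1.* ⊣

*Proof:* Take $t$ from Lemma 9. By Lemma 6, it suffices to compute from a machine a program whose start fact at $t$ is derivable iff the machine halts.

In alternative 1, apply to all registers the fixed word that leads from $t$ to the $\infty$-long point, and continue with Lemma 8.

Assume alternative 2. One register keeps $t$. We can express "$\varphi$ holds for some $x$ reachable from $t$" by copying $t$ to $x$ and calling
$$Q\Leftarrow\varphi\vee\bigvee_g\langle x:=g(x)\rangle Q .$$
An interval is stored as its two ends, in either order. So we can also express $\exists J$, ranging over intervals with reachable ends.

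Let $\mathit{Zero}(J)$ say that some point of $B$ lies strictly between the ends of $J$. Let $I$ range over the components of $[0,1]\setminus B$, and let $\Gamma_I$ be the set of branches defined on $I$. This set is not empty, because it contains the negation. Put
$$\Diamond^J_g\,\varphi=\bigvee_I\Big(J\subseteq I\wedge\bigvee_{g\in\Gamma_I}\varphi\Big),\qquad 
\Box^J_g\,\varphi=\bigvee_I\Big(J\subseteq I\wedge\bigwedge_{g\in\Gamma_I}\varphi\Big).$$
Both $\mathit{Zero}(J)$ and $J\subseteq I$ are positive combinations of strict tests. Now define

$$\begin{aligned}
\mathit{Le}(J,J')&\Leftarrow \mathit{Zero}(J)\ \vee\ \Diamond^J_g\,\Box^{J'}_{g'}\,\mathit{Le}(g(J),g'(J')),\\
\mathit{Succ}(J,J')&\Leftarrow \Box^{J'}_g\,\mathit{Le}(J,g(J'))\ \wedge\ \Diamond^{J'}_g\,\mathit{Le}(g(J'),J).
\end{aligned}$$

*Soundness.* $\mathit{Zero}(J)$ implies $\mathrm{rk}(J)=0$. By (1) and induction on derivations, a derivable $\mathit{Le}(J,J')$ implies that $\mathrm{rk}(J)$ is finite and at most $\mathrm{rk}(J')$. By (1) again, a derivable $\mathit{Succ}(J,J')$ implies $\mathrm{rk}(J')=\mathrm{rk}(J)+1<\infty$.

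*Completeness.* If $J$ is clean of rank $n$ and $\mathrm{rk}(J')\ge n$, then $\mathit{Le}(J,J')$ is derivable. For $n=0$ use $\mathit{Zero}$. For $n>0$, move $J$ to a clean interval of rank $n-1$. Every move of $J'$ leaves its rank at least $n-1$, so induction applies. It follows that $\mathit{Succ}(J,J')$ is derivable whenever $J$ and $J'$ are clean of ranks $n$ and $n+1$.

Finally, take a predicate $S_q(J_1,J_2)$ for each instruction $q$, with initial instruction $q_0$. The start rule, an increment and a conditional decrement of the first counter are

$$\begin{aligned}
Q_0&\Leftarrow\exists J\,\big(\mathit{Zero}(J)\wedge S_{q_0}(J,J)\big),\\
S_q(J_1,J_2)&\Leftarrow\exists J\,\big(\mathit{Succ}(J_1,J)\wedge S_{q'}(J,J_2)\big),\\
S_q(J_1,J_2)&\Leftarrow\big(\mathit{Zero}(J_1)\wedge S_{q'}(J_1,J_2)\big)\vee\exists J\,\big(\mathit{Succ}(J,J_1)\wedge S_{q''}(J,J_2)\big).
\end{aligned}$$

The second counter is treated alike, and the halting instruction has body true.

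By soundness, a derivation of the start fact follows the run of the machine, with ranks as counter values. The derivation is finite, so the machine halts. Conversely, a halting run yields a derivation by completeness, using the clean intervals of Lemma 9. □

This completes the proof of Theorem 1.

### 6.4 The Subsumption Problem

Lemmas 7 and 8 together give the following.

**Proposition 4** *Suppose that for some increasing word and some $\lhd$ there are $N$-long points for every $N$, but there is no rational $\infty$-long point. Then subsumption is undecidable.* ⊣

*Proof of Theorem 2:* Proposition 2 covers bounded orbits, so let the orbits be finite but unbounded. Take the cells determined by the union $\Lambda$ of the orbits of the points of $B$. Form a graph on the open cells, with an edge $X\to\hat m(X)$ whenever $m$ is strictly monotone on $X$. Each path determines an injective map from its first cell into its last.

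Every point of $O(t)\setminus\Lambda$ is sent to $t$ by one of these maps. Hence $|O(t)|$ is at most $|\Lambda|$ plus the number of different path maps.

A path that visits a cell three times contains a closed subpath whose map is increasing. If all increasing maps of closed paths were identities, every such path could be shortened without changing its map. There would then be finitely many path maps, and the orbits would be bounded.

So some closed path gives an increasing map $H:X\to X$ with $H(x)\ne x$ for some $x$. The sequence $H^n(x)$ is strictly monotone. Therefore $H^N(x)$ is $N$-long for the word that inverts $H$, with $\lhd$ chosen accordingly. No rational point is $\infty$-long, since the orbits are finite. Proposition 4 applies. □

## 7. Hedges and Weights

**Corollary 1** *If $\mathcal M$ contains a non-decreasing modifier $m$ other than the identity, with $m(0)=0$ and $m(1)=1$, then satisfiability and entailment are undecidable.* ⊣

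*Proof:* Take a rational $t$ with $m(t)\ne t$, say $m(t)<t$. Since $m$ is onto, the domains of its branches cover $[0,1]$, so some branch sends $t$ to a point $t'$. Monotonicity gives $t'>t=m(t')$, and we can repeat. Thus $O(t)$ is infinite. □

This covers *very*, *more or less* and, for rational parameters, the linear hedges of Hölldobler, Nga and Khang (2005).

**Corollary 2** *If all modifiers are piecewise linear with rational coefficients, and every non-zero slope is the reciprocal of an integer, then satisfiability and entailment are EXPTIME-complete.* ⊣

*Proof:* Every branch has the form $t\mapsto kt+r$ with $k$ an integer. Let $N$ be a common denominator of these $r$, of $B$ and of the input numbers. Then $\Lambda\subseteq\{0,\frac1N,\dots,1\}$. Since $N$ can be taken at most exponential in the input length, Proposition 1 gives the upper bound.

Satisfiability of a classical concept $C$ under an axiom $\top\sqsubseteq E$ is EXPTIME-hard (Schild, 1991). Put $C$ and $E$ in negation normal form. Take the assertion $\langle a{:}C\sqcap G\ge1\rangle$, with $G\prec E$ and $G\prec\forall R.G$ for all roles $R$. A classical model gives a fuzzy one with $G=1$. A witnessed fuzzy model gives a classical one, by keeping the elements with $G=1$ and the edges and memberships of degree $1$. □

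**Corollary 3** *Let the only modifier besides negation be $x\mapsto\lambda x$, with $\lambda\in(0,1)$ rational.*

1. *If $1/\lambda$ is an integer, entailment is EXPTIME-complete.*
2. *If $\lambda>1/2$, entailment is undecidable.*
3. *If $\lambda<1/2$, entailment is decidable iff $\sum_{i\ge0}\epsilon_i\lambda^i$ is irrational for every sequence $\epsilon\in\{0,1\}^{\mathbb N}$ that is not eventually periodic.*
4. *Subsumption is undecidable, even with no truth constants besides $\top,\bot$.* ⊣

*Proof:* The branches are $t\mapsto t/\lambda$ on $[0,\lambda]$ and $t\mapsto1-t$. Part 1 is a case of Corollary 2.

(2) The map $f(t)=\min\{t,1-t\}/\lambda$ sends $[0,1]$ into itself, and $f(t)\in O(t)$. The numerator of $\lambda$ in lowest terms exceeds $1$, so it has a prime factor $p$. If $p$ divides the denominator of $t$, then a higher power of $p$ divides the denominator of $f(t)$. Hence $O(1/p)$ is infinite.

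(3) Let $K$ be the set of numbers $(1-\lambda)\sum_i\epsilon_i\lambda^i$. It is the Cantor set obtained by repeatedly keeping the two outer parts of relative length $\lambda$, and each of its points has a unique sequence $\epsilon$. On $K$, negation complements the sequence, and division by $\lambda$ deletes a leading $0$. So the orbit of $t\in K$ corresponds to the shifts of $\epsilon$ and their complements, and it is finite iff $\epsilon$ is eventually periodic.

If $t\notin K$, iterating $f$ leads into $(\lambda,1-\lambda)$, where only negation applies. The orbit of $t$ is then finite. Theorem 1 gives the equivalence.

(4) For $w(t)=t/\lambda$, the point $\lambda^{N+1}$ is $N$-long and no point is $\infty$-long, so Proposition 4 applies. The only constants in the construction are the breakpoints $0$ and $1$. □

Part 1 does not extend to general specialisations $C\prec D$. With $m(x)=\lambda x$, the axioms
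$$m(L_j)\prec\forall R_\rho.L_i,\qquad \neg m(\neg U_j)\prec\forall R_\rho.U_i$$
implement the assignment $x_i:=\lambda x_j$ in Lemmas 5(1) and 6. The point $1/2$ is $\infty$-long for this map, so the program of Lemma 8 makes satisfiability undecidable.

## 8. Conclusions and Future Work

For every finite set of modifiers in the sense of Section 3.1, we have characterised when entailment with cyclic terminologies is decidable. Within the decidable cases, and with truth constants, we have done the same for subsumption. Both answers depend only on the orbits of the rational degrees.

Modifiers entered DLs with Yen (1991) and Tresp and Molitor (1998), and were studied further by Hölldobler et al. (2005). Without modifiers, cycles and general inclusions are decidable under Zadeh's semantics (Straccia, 2004; Stoilos, Straccia, Stamou, & Pan, 2006). Gebhart, Schröder and Wild (2025) extended this to shifts by rational constants, with an EXPTIME bound. These methods reduce the problem to finitely many degrees. For cyclic terminologies, Corollary 2 adds contracting modifiers, where Example 2 shows that the cells alone do not suffice.

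The undecidability results of Baader and Peñaloza (2011), Cerami and Straccia (2013) and Borgwardt, Distel and Peñaloza (2015) use general inclusions and the arithmetic of a t-norm other than the minimum. Ours use unary modifiers and axioms with a name on the left.

Several tools come from elsewhere. Witnessed models are due to Hájek (2005). Threads are checked as in the decision procedure for the $\mu$-calculus (Streett & Emerson, 1989). The predicate $\mathit{Le}$ is a stage comparison in the sense of Moschovakis (1974). Step 1 of Lemma 9 adapts the homterval argument of one-dimensional dynamics (de Melo & van Strien, 1993). For discounted-sum automata, the special role of the factors $1/k$ appears in Boker and Henzinger (2014), and Boker and Hefetz (2021) proved containment undecidable with several such factors, which resembles Corollary 3(4).

Some points remain open. We have not classified subsumption when an orbit is infinite, nor treated further connectives with several arguments. We also have no algorithm that tells whether given modifiers have finite orbits. In particular, we do not know whether the statement in Corollary 3(3) holds for $0.3$ or $0.4$. It would decide, for that factor, the target discounted-sum problem left open by Boker, Henzinger and Otop (2015). By our equivalence, any proof that entailment is decidable for one of these weights also proves the irrationality statement for it.
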